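\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\AL}{\mathscr{L}}
\newcommand{\R}{\mathbb{R}}

\title{Approximate and pointwise localization principles for exact penalty functions and augmented Lagrangians of well-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dolgopolik's localization principle reduces the existence of a global saddle point of an augmented Lagrangian for a well-posed problem to two conditions: the augmented Lagrangian attains its minimum, and the saddle point inequality holds on balls of fixed radius around the optimal solutions. We show that attainment can be replaced by boundedness below, and that the inequality need only hold up to an error determined by the modulus of well-posedness. The size of this error is optimal for linear penalty functions and for the quadratic augmented Lagrangian. We also find the exact condition on the augmenting term under which the new principle is valid; it corrects an axiom of the original theorem. For smooth problems in Banach spaces with a power modulus, the existence of a global saddle point of the quadratic augmented Lagrangian is then decided by finitely many derivatives at the optimal solutions. In particular, for nondegenerate constraints and growth of order four, the second-order \emph{necessary} condition for a saddle point is also \emph{sufficient}, and the order four cannot be increased.
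\end{abstract}

\section{Introduction}

Exactness of a penalty function and existence of a global saddle point of an augmented Lagrangian both mean that the constraints can be absorbed into the objective function, with a finite penalty parameter, without changing the optimal value. For nonconvex problems these properties have long been characterized through the optimal value function \cite{Rockafellar,Burke,ShapiroSun}, which is seldom known. Sufficient conditions in terms of the data usually involve compactness \cite{ZhouZhouYang} or nonlocal error bounds \cite{D16,GarciaMelguizo}.

In finite dimensions, Dolgopolik's \emph{localization principle} \cite{D16,D17,D18} reduces both questions to the behaviour of the merit function near the globally optimal solutions. In \cite{D25} he extended it to infinite dimensional problems that are weakly Levitin--Polyak well-posed with respect to an infeasibility measure and have a lower semicontinuous (lsc) optimal value function. The main result \cite[Thm.~7]{D25} has two conditions. The augmented Lagrangian must attain its global minimum for all large penalty parameters, and every optimal solution must form a local saddle point with a common multiplier, a common penalty parameter and a common radius. The analogue for penalty functions is \cite[Thm.~3]{D25}.

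The second condition is the inequality to be proved, restricted to a neighbourhood. The standard way to verify it is a second-order sufficient condition \cite{Rockafellar,ShapiroSun,D18}. For a broad class of finite dimensional problems that condition is equivalent to quadratic growth of the augmented Lagrangian \cite[Thm.~8.4]{MMS}, so it says nothing about degenerate solutions. Such solutions do occur: growth of order four appears in sharp Sobolev inequalities \cite{Frank} and in factorized semidefinite programs \cite{Ding}.

The purpose of this article is to weaken the local condition itself. Every problem covered by \cite[Thm.~7]{D25} has a modulus of well-posedness $\omega$. We prove that, at distance $t$ from the solution set, the local inequality may be violated by an \emph{arbitrary} multiple of $\sigma(\omega(t))$, where $\sigma$ depends only on the augmenting term and the multiplier (Theorem~\ref{thm:main}). No smoothness, constraint qualification or attainment of minima is needed. The admissible error is $O(\omega)$ for linear penalty functions and $O(\omega^2)$ for the quadratic augmented Lagrangian, and neither can be enlarged.

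For smooth problems an error of power size absorbs a Taylor remainder, which gives necessary and sufficient conditions that involve no neighbourhoods. If $\omega(t)$ is of order $t^q$ with integer $q$, then $2q-1$ derivatives at the optimal solutions decide whether the quadratic augmented Lagrangian has a global saddle point. For $q\ge2$ and under the strict Robinson condition, $q-1$ derivatives are enough (Theorem~\ref{thm:jets}). For $q=4$ and nondegenerate equality and inequality constraints, two derivatives are enough (Theorem~\ref{thm:second}). The solutions need not be isolated or form a compact set.

We also show by a one dimensional example that the axioms on the augmenting term in \cite[Thm.~7]{D25} are slightly too weak for that theorem to hold. The strengthened axiom used below is satisfied by the Hestenes--Powell--Rockafellar augmented Lagrangian, and it is necessary for our version of the principle.

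Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:moduli} introduces moduli of well-posedness. The approximate localization principle is proved for penalty functions in Section~\ref{sec:penalty} and for augmented Lagrangians in Section~\ref{sec:lagr}. Section~\ref{sec:pointwise} contains the pointwise conditions and the results on their sharpness.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a metric space, $Q\subset X$, and let $K$ be a closed convex cone in a real normed space $Y$, with polar cone $K^*=\{\lambda\in Y^*\mid\langle\lambda,k\rangle\le0\ \forall k\in K\}$. Given $f\colon X\to\R\cup\{+\infty\}$ and $G\colon X\to Y$, consider the problem
\[
 \min\ f(x)\quad\text{subject to}\quad G(x)\in K,\quad x\in Q. \eqno{(\mathcal P)}
\]
Its feasible set is denoted by $\Omega$. We assume that its optimal value $f_*$ is finite and that the set $S$ of globally optimal solutions is nonempty. Put
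\[
 d_S(x)=\dist(x,S),\qquad S_r=\{x\in X\mid d_S(x)<r\},\qquad \varphi(x)=\dist(G(x),K).
\]
The optimal value function is $\beta(p)=\inf\{f(x)\mid x\in Q,\ G(x)-p\in K\}$, and $B(x,r)$ denotes an open ball.

The penalty function $F_c=f+c\varphi$ is \emph{globally exact} if its set of minimizers on $Q$ is $S$ for all large $c$. This happens if and only if $\inf_QF_c\ge f_*$ for some $c\ge0$ \cite[Cor.~3.3]{D16}. The infimum of such $c$ is the least exact penalty parameter $c_*(f,\varphi)$.

We use the axiomatic augmented Lagrangians of \cite{D18,D24,D25}. Fix a cone $\Lambda\subset Y^*$ and a function $\Phi\colon Y\times Y^*\times(0,+\infty)\to(-\infty,+\infty]$, and set
\[
 \AL(x,\lambda,c)=f(x)+\Phi(G(x),\lambda,c).
\]
The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(A1)] $\Phi(y,\lambda,c)\le0$ for all $y\in K$, $\lambda\in\Lambda$, $c>0$.
\item[(A2)] For all $y\in K$ and $c>0$ there is $\lambda\in\Lambda$ with $\Phi(y,\lambda,c)\ge0$.
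\item[(A3)] For all $y\notin K$ and $c>0$ there is $\lambda\in\Lambda$ with $\Phi(y,t\lambda,c)\to+\infty$ as $t\to+\infty$.
\item[(A4)] $\Phi(y,\lambda,\cdot)$ is nondecreasing for all $y\in Y$, $\lambda\in\Lambda$.
\end{itemize}
They hold with $\Lambda=Y^*$ for the \emph{quadratic} augmented Lagrangian \cite[Lemma~2]{D24}, given by
\begin{equation}\label{eq:quad}
 \Phi(y,\lambda,c)=\inf_{k\in K}\Big(\langle\lambda,y-k\rangle+\frac c2\|y-k\|^2\Big).
\end{equation}
In a Hilbert space this is the Hestenes--Powell--Rockafellar augmented Lagrangian.

\begin{definition}
A pair $(x_*,\lambda)\in Q\times\Lambda$ is a \emph{global saddle point} if, for all large $c$,
\begin{equation}\label{eq:saddle}
 \sup_{\mu\in\Lambda}\AL(x_*,\mu,c)\le\AL(x_*,\lambda,c)\le\inf_{x\in Q}\AL(x,\lambda,c)<+\infty .
\end{equation}
It is a \emph{local saddle point} if this holds with $Q\cap B(x_*,r)$ in place of $Q$ for some $r>0$. The set $\mathcal A$ of \emph{augmented Lagrange multipliers} consists of those $\lambda\in\Lambda$ for which $\inf_Q\AL(\cdot,\lambda,c)\ge f_*$ for some $c>0$. The infimum of such $c$ is denoted by $c_*(\lambda)$.
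\end{definition}

The next lemma is known \cite{D18,D24}; we recall the short proof.

\begin{lemma}\label{lem:saddle}
A pair $(x_*,\lambda)$ is a global saddle point if and only if $x_*\in S$ and $\lambda\in\mathcal A$. At a local saddle point, $\AL(x_*,\lambda,c)=f(x_*)$ for every $c$ for which the defining inequalities hold.
\end{lemma}

\begin{proof}
Suppose that $\sup_\mu\AL(x_*,\mu,c)\le\AL(x_*,\lambda,c)<+\infty$. Then $G(x_*)\in K$ by (A3), and $\AL(x_*,\lambda,c)=f(x_*)$ by (A1) and (A2). For a global saddle point this gives $f_*\le f(x_*)\le\inf_Q\AL(\cdot,\lambda,c)\le f_*$, the last inequality by (A1). Conversely, if $x_*\in S$ and $\lambda\in\mathcal A$, then by (A1) and (A4) all three terms in \eqref{eq:saddle} equal $f_*$ for large $c$.
\end{proof}

Some of our results require smoothness. We say that $(\mathcal P)$ is \emph{of class} $C^{n,1}$, $n\ge1$, if $X$ and $Y$ are Banach spaces and there are $r_0,\ell>0$ with the following properties: $S_{r_0}\subset Q$; the maps $f$ and $G$ have Fr\'echet derivatives of orders $1,\dots,n$ on $S_{r_0}$, bounded by $\ell$; and the $n$th derivatives are $\ell$-Lipschitz on each ball $B(x_*,r_0)$, $x_*\in S$. This is automatic if $S$ is a compact subset of the interior of $Q$ and the data are $C^{n+1}$. For such problems we put $L(x,\lambda)=f(x)+\langle\lambda,G(x)\rangle$, denote derivatives in $x$ by primes, and define the sets of Lagrange multipliers
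\[
 \Lambda_0(x_*)=\{\lambda\in K^*\mid\langle\lambda,G(x_*)\rangle=0,\ L'(x_*,\lambda)=0\},\qquad
 \Lambda_0=\bigcap_{x_*\in S}\Lambda_0(x_*).
\]

\section{Moduli of well-posedness}\label{sec:moduli}

Following \cite[Def.~5]{D25}, we call $(\mathcal P)$ \emph{weakly Levitin--Polyak well-posed with respect to $\varphi$} if $d_S(x_n)\to0$ whenever $\{x_n\}\subset Q$, $f(x_n)\to f_*$ and $\varphi(x_n)\to0$. (In \cite{D25} this is required for all sequences in $X$.) We quantify this property by a variant of the classical forcing functions \cite{DontchevZolezzi,HuangYang}. Put
\[
 \rho(x)=\max\{f(x)-f_*,\ \varphi(x)\}.
\]

\begin{definition}
A nondecreasing function $\omega\colon[0,+\infty)\to[0,+\infty)$ that vanishes exactly at $0$ is a \emph{modulus} of $(\mathcal P)$ if $\rho(x)\ge\omega(d_S(x))$ for all $x\in Q$. The problem is \emph{well-posed of order $q>0$} if it has a modulus $\gamma\min\{t,1\}^q$ with $\gamma>0$. We say that $f$ \emph{grows with order $q$ on $\Omega$} if $f(z)-f_*\ge\gamma d_S(z)^q$ on $\Omega\cap S_r$ for some $\gamma,r>0$.
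\end{definition}

Both properties become weaker as $q$ increases. The second involves only feasible points and follows from the first.

\begin{proposition}\label{prp:modulus}
Let $(\mathcal P)$ be weakly Levitin--Polyak well-posed with respect to $\varphi$. If $\beta$ is lsc at the origin, or if $\sup_{c\ge0}\inf_QF_c=f_*$, then $(\mathcal P)$ has a modulus.
\end{proposition}

\begin{proof}
Put $\omega(t)=\min\{1,\inf\{\rho(x)\mid x\in Q,\ d_S(x)\ge t\}\}$. Only positivity needs proof. If $\omega(t)=0$ for some $t>0$, then there are $x_n\in Q$ with $d_S(x_n)\ge t$, $\varphi(x_n)\to0$ and $\limsup f(x_n)\le f_*$. We have $f(x_n)\ge\beta(p_n)$ for some $p_n\to0$, and also $f(x_n)\ge\inf_QF_c-c\varphi(x_n)$ for every $c$. Either assumption therefore gives $f(x_n)\to f_*$, which contradicts well-posedness.
\end{proof}

\section{Approximate local exactness of penalty functions}\label{sec:penalty}

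We begin with penalty functions, where the mechanism is easiest to see. The proof is the usual error bound argument of exact penalization (cf.\ \cite[Prop.~2.4.3]{Clarke}), applied to $S$ instead of $\Omega$. On the set $\{f<f_*\}$ the required error bound is supplied by well-posedness.

\begin{theorem}\label{thm:penalty}
Let $(\mathcal P)$ have a modulus $\omega$. Then $F_c$ is globally exact if and only if there are $c_0,M\ge0$ and $r>0$ such that
\begin{enumerate}
\item $D:=f_*-\inf_QF_{c_0}$ is finite;
\item $F_{c_0}(x)\ge f_*-M\omega(d_S(x))$ for all $x\in Q\cap S_r$.
\end{enumerate}
In this case $c_*(f,\varphi)\le c_0+\max\{M,D/\omega(r)\}$.
\end{theorem}

\begin{proof}
Necessity is clear, with $M=0$. For sufficiency put $N=\max\{M,D/\omega(r)\}$. Using the second condition on $Q\cap S_r$ and the first on $Q\setminus S_r$, we get $F_{c_0}\ge f_*-N\rho$ on $Q$. If $x\in Q$ and $f(x)<f_*$, then $\rho(x)=\varphi(x)$, so $F_{c_0+N}(x)\ge f_*$. If $f(x)\ge f_*$, the same inequality is obvious.
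\end{proof}

\begin{remark}
This proof, and the second case of Proposition~\ref{prp:modulus}, work for any $\varphi\colon Q\to[0,+\infty]$ with zero set $\Omega$. Hence \cite[Thm.~3]{D25} follows from the case $M=0$, and its assumption on attainment of minima can be dropped.
\end{remark}

The following consequence needs no constraint qualification. Its necessity part is classical \cite{Burke}.

\begin{corollary}
Let $(\mathcal P)$ be of class $C^{1,1}$ and well-posed of order $2$, and let $F_c$ be bounded below on $Q$ for some $c$. Then $F_c$ is globally exact if and only if there is $R>0$ such that every set $\Lambda_0(x_*)$, $x_*\in S$, contains a multiplier of norm at most $R$.
\end{corollary}

\begin{proof}
Let $\lambda\in\Lambda_0(x_*)$ and $\|\lambda\|\le R\le c$. Since $\lambda\in K^*$, we have $\langle\lambda,G(x)\rangle\le c\varphi(x)$. Hence $F_c(x)\ge L(x,\lambda)\ge f_*-\ell(1+R)\|x-x_*\|^2$ on $B(x_*,r_0)$. Letting $\|x-x_*\|$ approach $d_S(x)$, we can apply Theorem~\ref{thm:penalty}.

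Conversely, let $F_c\ge f_*$ on $Q$ and $x_*\in S$. The continuous convex function $\psi(u)=f'(x_*)u+c\dist(G(x_*)+G'(x_*)u,K)$ satisfies $\psi(0)=0$ and $\psi(u)\ge\psi(tu)/t\ge-O(t)$ as $t\downarrow0$. Thus $0\in\partial\psi(0)$, and the convex chain rule yields $\lambda\in\Lambda_0(x_*)$ with $\|\lambda\|\le c$.
\end{proof}

\section{Approximate local saddle points of augmented Lagrangians}\label{sec:lagr}

Unlike a penalty term, $\Phi$ takes negative values. The augmented Lagrangian can therefore drop below $f_*$ at points where $f>f_*$, even at feasible ones. To control this, fix $\lambda\in\Lambda$ and put
\[
 \nu_c(y)=\max\{\dist(y,K),\ -\Phi(y,\lambda,c)\}.
\]

\begin{definition}
A nondecreasing function $\sigma\colon[0,+\infty)\to[0,+\infty)$ is a \emph{gauge of $\Phi$ at $\lambda$} if for all $c_0>0$ and $N\ge0$ there is $c\ge c_0$ such that
\begin{equation}\label{eq:gauge}
 \Phi(y,\lambda,c)\ge\Phi(y,\lambda,c_0)+N\sigma(\nu_c(y))\qquad\forall y\in Y.
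\end{equation}
\end{definition}

By (A4), the function $\sigma=0$ is always a gauge, and \eqref{eq:gauge} persists when $c$ increases. Let $\chi_\tau$ equal $1$ on $[\tau,+\infty)$ and $0$ on $[0,\tau)$. Our last axiom is the following.
\begin{itemize}
\item[(A5$^*$)] For all $\lambda\in\Lambda$ and $\tau>0$, the function $\chi_\tau$ is a gauge of $\Phi$ at $\lambda$.
\end{itemize}

\begin{remark}
Axiom (A5) of \cite{D25} is the same statement with $\dist(y,K)$ in place of $\nu_c(y)$. The two are equivalent under axiom (A13) of \cite{D24}, which says that $\liminf\Phi(y_n,\lambda,c_n)\ge0$ whenever $c_n\to+\infty$ and $\dist(y_n,K)\to0$. Indeed, (A13) provides $\delta>0$ such that, for large $c$, the inequality $\nu_c(y)\ge\tau$ implies $\dist(y,K)\ge\delta$.
\end{remark}

\begin{theorem}[approximate localization principle]\label{thm:main}
Let $(\mathcal P)$ have a modulus $\omega$, let {\rm(A5$^*$)} hold, and let $\sigma$ be a gauge of $\Phi$ at $\lambda\in\Lambda$. Then $(x_*,\lambda)$ is a global saddle point for some (equivalently, every) $x_*\in S$ if and only if there are $c_0,r>0$ and $M\ge0$ such that
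\begin{enumerate}
\item $D:=f_*-\inf_Q\AL(\cdot,\lambda,c_0)$ is finite;
\item $\AL(x,\lambda,c_0)\ge f_*-M\sigma\big(\omega(d_S(x))\big)$ for all $x\in Q\cap S_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity, with $M=0$, follows from Lemma~\ref{lem:saddle}. For sufficiency note that $D\ge0$ by (A1). Choose $c\ge c_0$ such that \eqref{eq:gauge} holds both for $\sigma$ with $N=M$ and for $\chi_{\omega(r)}$ with $N=D$.

Suppose that $\AL(x,\lambda,c)<f_*$ for some $x\in Q$. Then $f(x)-f_*<-\Phi(G(x),\lambda,c)$, and hence
\[
 \nu:=\nu_c(G(x))\ge\rho(x)\ge\omega(d_S(x)).
\]
If $d_S(x)<r$, then $\AL(x,\lambda,c)\ge\AL(x,\lambda,c_0)+M\sigma(\nu)\ge f_*$ by the second condition. If $d_S(x)\ge r$, then $\nu\ge\omega(r)$ and $\AL(x,\lambda,c)\ge\AL(x,\lambda,c_0)+D\ge f_*$. Both cases contradict the choice of $x$. Thus $\lambda\in\mathcal A$, and Lemma~\ref{lem:saddle} applies.
\end{proof}

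\begin{remark}
Under the hypotheses of \cite[Thm.~7]{D25} the problem has a modulus, by Proposition~\ref{prp:modulus}. Attainment of the minimum implies our first condition. By Lemma~\ref{lem:saddle}, uniform local saddle points give the second with $M=0$. So Theorem~\ref{thm:main} contains that theorem for every $\Phi$ satisfying (A5$^*$). The treatment of distant points is modelled on \cite[Prop.~3]{D17} and \cite[Lemma~4]{D25}.
\end{remark}

\begin{corollary}\label{cor:quad}
The function \eqref{eq:quad} satisfies {\rm(A5$^*$)} and has the gauge $\sigma(t)=t^2$ at every $\lambda$. If $(\mathcal P)$ has a modulus $\omega$, the number $D=f_*-\inf_Q\AL(\cdot,\lambda,c_0)$ is finite, and $\AL(x,\lambda,c_0)\ge f_*-M\omega(d_S(x))^2$ on $Q\cap S_r$, then $\lambda\in\mathcal A$ and
\[
 c_*(\lambda)\le c_0+2\max\{1,\|\lambda\|^2\}\,\max\{M,\ D/\omega(r)^2\}.
\]
\end{corollary}

\begin{proof}
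Let $a=\max\{1,\|\lambda\|\}$, $c\ge c_0$, $p\in y-K$ and $V=\langle\lambda,p\rangle+\frac c2\|p\|^2$. Then $V\ge\Phi(y,\lambda,c_0)+\frac{c-c_0}2\|p\|^2$ and $a\|p\|\ge\max\{\dist(y,K),-V\}$. Letting $V$ approach its infimum gives
\[
 \Phi(y,\lambda,c)\ge\Phi(y,\lambda,c_0)+\frac{c-c_0}{2a^2}\,\nu_c(y)^2 .
\]
Since $\chi_\tau(t)\le t^2/\tau^2$, this proves the first assertion. It also shows that the stated bound is an admissible value of $c$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

The errors in Theorem~\ref{thm:penalty} and Corollary~\ref{cor:quad} are optimal for every modulus that is continuous at zero.

\begin{example}
Let $\omega$ be nondecreasing, positive on $(0,+\infty)$, with $\omega(0)=\omega(0+)=0$, and let $\varepsilon\colon[0,1]\to[0,+\infty)$ be arbitrary. Take $X=Q=[-1,1]$, $K=\{0\}\subset\R$ and
\[
 G(x)=\operatorname{sign}(x)\,\omega(|x|),\qquad f(x)=-\min\{\varepsilon(|x|),\ \omega(|x|)^{1/2}\}.
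\]
Then $S=\{0\}$, $\omega$ is a modulus, and $\beta$ is lsc at $0$. The function $F_c$ and the quadratic augmented Lagrangian $\AL(\cdot,0,c)$ are bounded below, and both are at least $f_*-\varepsilon(d_S(\cdot))$. If $\limsup_{t\downarrow0}\varepsilon(t)/\omega(t)=+\infty$, then $F_c$ takes negative values for every $c$. If $\limsup_{t\downarrow0}\varepsilon(t)/\omega(t)^2=+\infty$, then for all $\lambda$ and $c$ the sum
\[
 \AL(t,\lambda,c)+\AL(-t,\lambda,c)=2f(t)+c\,\omega(t)^2
\]
is negative for some $t>0$, so there is no global saddle point.
\end{example}

The next example shows that \cite[Thm.~7]{D25} does not hold under (A1)--(A5) alone.

\begin{example}
Let $X=Q=Y=\R$, $K=(-\infty,0]$, $\Lambda=[0,+\infty)$, $G(x)=x$ and
\[
 \Phi(y,\lambda,c)=\lambda y+c\max\{y,0\}^2,\qquad f(x)=-x+x^2(x+1)(x+2).
\]
Axioms (A1)--(A5) hold. For $t\ge0$ we have $t(t-1)(t-2)\ge-1/2$, and so $f(-t)\ge t/2$. Hence $S=\{0\}$, the problem is well-posed, and $\beta$ is continuous at $0$. The function $\AL(x,1,c)=x^2(x+1)(x+2)+c\max\{x,0\}^2$ attains its minimum for every $c$, and $(0,1)$ is a local saddle point. However, $\AL(-3/2,1,c)<0$ for all $c$, and $\AL'(0,\lambda,c)\ne0$ for $\lambda\ne1$. There is no global saddle point. The step that fails in \cite{D25} is the estimate $\limsup f(x_n)\le f_*$ in Lemma~4 of that paper.
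\end{example}

In fact, (A5$^*$) is necessary for Theorem~\ref{thm:main} at every multiplier that can occur in a saddle point.

\begin{proposition}
Let $\lambda\in\Lambda$ and $y_0\in K$ satisfy $\Phi(y_0,\lambda,c)=0$ for all large $c$. Suppose that some $\chi_\tau$ is not a gauge at $\lambda$. Then there is a problem with a modulus, and with $\beta$ lsc at $0$, for which both conditions of Theorem~\ref{thm:main} hold with $M=0$ but $\lambda\notin\mathcal A$.
\end{proposition}

\begin{proof}
There are $c_0>0$ and $N\ge0$ such that, for every integer $n\ge c_0$, inequality \eqref{eq:gauge} with $\sigma=\chi_\tau$ and $c=n$ fails at some $y_n$. By (A4), $\nu_n(y_n)\ge\tau$ and $\Phi(y_n,\lambda,n)<\Phi(y_n,\lambda,c_0)+N<+\infty$. Let $X=Q$ consist of $0$ and these integers, with the discrete metric. Put
\[
 G(0)=y_0,\quad f(0)=0,\qquad G(n)=y_n,\quad f(n)=-\Phi(y_n,\lambda,n)-\tau/2 .
\]
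Then $\max\{f(n),\varphi(n)\}\ge\tau/2$. So $S=\{0\}$, the problem has a modulus, and $\beta(p)\ge0$ for $\|p\|<\tau/2$. For large $c$ we have $\AL(0,\lambda,c)=0$ and $\AL(n,\lambda,c)\ge-N-\tau/2$, which gives both conditions with $r=1$. But $\AL(n,\lambda,c)\le-\tau/2$ whenever $n\ge c$.
\end{proof}

\section{Pointwise conditions for global saddle points}\label{sec:pointwise}

In this section $\Phi$ is the function \eqref{eq:quad}, $\Lambda=Y^*$, and we always assume:
\begin{itemize}
\item[(H)] $(\mathcal P)$ is of class $C^{1,1}$ and has a modulus, and $f+c\varphi^2$ is bounded below on $Q$ for some $c$.
\end{itemize}
By Young's inequality,
\[
 \tfrac c4\dist(y,K)^2-\|\lambda\|^2/c\le\Phi(y,\lambda,c)\le c\dist(y,K)^2+\|\lambda\|^2/c .
\]
So the last part of (H), which goes back to \cite{Rockafellar}, is necessary for the existence of a global saddle point. It also gives the first condition of Theorem~\ref{thm:main} for every $\lambda$ and all large $c_0$.

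When $\lambda$ is fixed, we write $L(x)=L(x,\lambda)$ and enlarge $\ell$ so that it serves for $L$ as well as for $f$ and $G$. Then
\begin{equation}\label{eq:rep}
 \AL(x,\lambda,c)=\inf_{k\in K}\Big(L(x)-\langle\lambda,k\rangle+\frac c2\|G(x)-k\|^2\Big).
\end{equation}
If $\lambda\in\mathcal A$ and $x_*\in S$, then for large $c$ the pair $(x_*,G(x_*))$ minimizes the expression in parentheses on $S_{r_0}\times K$. The first-order conditions for this minimum give $\mathcal A\subset\Lambda_0$. Note also that
\begin{equation}\label{eq:grad}
 \|L'(x)\|\le\ell\,d_S(x)\qquad\forall x\in S_{r_0},\quad\text{if }\lambda\in\Lambda_0 .
\end{equation}

We first show that a local regularity condition raises the admissible error from $\omega(t)^2$ to $\omega(t/2)$.

\begin{definition}\label{def:regular}
A multiplier $\lambda\in\Lambda_0$ is \emph{regular} if there are $\kappa,r_1>0$ such that, for all $x\in S_{r_1}$ and $k\in K$ with $\|G(x)-k\|<r_1$, there is $z\in\Omega$ with
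\[
 \|z-x\|\le\kappa\|G(x)-k\|,\qquad\langle\lambda,G(z)\rangle\ge\langle\lambda,k\rangle .
\]
\end{definition}

If $K=\{0\}$ or $\lambda=0$, this is just an error bound near $S$. In general it follows from the strict Robinson constraint qualification \cite{BonnansShapiro}, that is, from the solvability of \eqref{eq:srcq} below for every $y$. The norm estimate in \eqref{eq:srcq} is then automatic, by the open mapping theorem for cones \cite{ZoweKurcyusz}. The proof is a Lyusternik--Graves iteration.

\begin{proposition}\label{prp:srcq}
Let $\lambda\in\Lambda_0$. Suppose that for every $x_*\in S$ there is $\kappa(x_*)\ge1$ such that each $y\in Y$ can be written as
\begin{equation}\label{eq:srcq}
\begin{gathered}
 y=G'(x_*)u+\tau G(x_*)-e,\\
 e\in K,\quad\langle\lambda,e\rangle=0,\quad\tau\ge0,\quad\|u\|+\tau\le\kappa(x_*)\|y\| .
\end{gathered}
\end{equation}
If $S$ is compact or $\kappa(\cdot)$ is bounded, then $\lambda$ is regular.
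\end{proposition}

\begin{proof}
Fix $x_*\in S$ and put $\kappa=\kappa(x_*)$. Choose $\varepsilon>0$ so that $R:=(1+2\kappa)\varepsilon<r_0$ and $\kappa(\ell R+\varepsilon)\le1/2$. Let $x_0\in B(x_*,\varepsilon)$, $k_0\in K$ and $\|G(x_0)-k_0\|<\varepsilon$. Given $x_j$ and $k_j$, put $p_j=G(x_j)-k_j$, take $u_j,\tau_j,e_j$ from \eqref{eq:srcq} with $y=-p_j$, and set
\[
 x_{j+1}=x_j+u_j,\qquad k_{j+1}=(1-\tau_j)k_j+e_j .
\]
Suppose that $k_i\in K$ and $\|p_i\|\le2^{-i}\|p_0\|$ for all $i\le j$. Then $x_j,x_{j+1}\in B(x_*,R)$ and $\tau_j\le1$. Hence $k_{j+1}\in K$ and $\langle\lambda,k_{j+1}\rangle=(1-\tau_j)\langle\lambda,k_j\rangle\ge\langle\lambda,k_j\rangle$. Moreover,
\[
 p_{j+1}=\big(G(x_{j+1})-G(x_j)-G'(x_*)u_j\big)+\tau_j\big(k_j-G(x_*)\big),
\]
so $\|p_{j+1}\|\le\ell R\|u_j\|+\tau_j(\ell R+\varepsilon)\le\|p_j\|/2$, and the induction continues.

Thus $x_j$ converges to a point $z$ with $\|z-x_0\|\le2\kappa\|p_0\|$, and $k_j\to G(z)$. It follows that $z\in\Omega$ and $\langle\lambda,G(z)\rangle\ge\langle\lambda,k_0\rangle$. If $\kappa(\cdot)$ is bounded, one $\varepsilon$ serves for all $x_*$. If $S$ is compact, finitely many of the balls $B(x_*,\varepsilon)$ cover some $S_{r_1}$.
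\end{proof}

\begin{theorem}\label{thm:regular}
Let $\lambda\in\Lambda_0$ be regular. Let $\theta\ge0$ be a nondecreasing function such that $f(z)-f_*\ge\theta(d_S(z))$ on $\Omega\cap S_r$ for some $r>0$; any modulus has this property. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\lambda\in\mathcal A$;
\item[(b)] there are $c,M,r>0$ such that $\AL(x,\lambda,c)\ge f_*-M\theta(d_S(x)/2)$ for all $x\in S_r$;
\item[(c)] there are $C,r>0$ such that $\|L'(z)\|^2\le C\,(f(z)-f_*)$ for all $z\in\Omega\cap S_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

(b)$\Rightarrow$(c). We may assume that $r\le r_0$ and that the inequality for $\theta$ holds with the same $r$. Put $A=\ell+c\ell^2$, fix $z\in\Omega\cap S_{r/2}$, and let $t=\|L'(z)\|/A$. By \eqref{eq:grad}, $t\le d_S(z)$. For a unit vector $u$, the point $x=z-tu$ satisfies $d_S(x)\le2d_S(z)$ and lies with $z$ in one ball $B(x_*,r)$, $x_*\in S$. Taking $k=G(z)$ in \eqref{eq:rep} gives
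\[
 f_*-M\theta(d_S(z))\le\AL(x,\lambda,c)\le f(z)-tL'(z)u+\tfrac A2t^2 .
\]
Minimizing the right-hand side over $u$, we obtain
\[
 \frac{\|L'(z)\|^2}{2A}\le f(z)-f_*+M\theta(d_S(z))\le(1+M)(f(z)-f_*).
\]

(c)$\Rightarrow$(a). Choose $\varepsilon\in(0,r_1)$ with $(1+\kappa)\varepsilon<\min\{r,r_0\}$. Let $x\in S_\varepsilon$, $k\in K$ and $p=G(x)-k$. If $\|p\|<\varepsilon$, take $z$ from Definition~\ref{def:regular}. Then $z\in\Omega\cap S_r$, the points $x$ and $z$ lie in one ball $B(x_*,r_0)$, and
\begin{align*}
 L(x)-\langle\lambda,k\rangle
 &\ge L(z)-\langle\lambda,G(z)\rangle-\kappa\|L'(z)\|\|p\|-\tfrac\ell2\kappa^2\|p\|^2\\
 &\ge f(z)-\tfrac1C\|L'(z)\|^2-\big(\tfrac C4+\tfrac\ell2\big)\kappa^2\|p\|^2
 \ge f_*-\tfrac c2\|p\|^2
\end{align*}
for $c\ge\kappa^2(\ell+C/2)$. If $\|p\|\ge\varepsilon$, then for $c\ge2(\ell+\|\lambda\|)/\varepsilon$ we have
\[
 f(x)+\langle\lambda,p\rangle+\tfrac c2\|p\|^2\ge f_*-\ell\varepsilon+\big(\tfrac{c\varepsilon}2-\|\lambda\|\big)\|p\|\ge f_* .
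\]
Hence $\AL(\cdot,\lambda,c)\ge f_*$ on $S_\varepsilon$ for large $c$, and Corollary~\ref{cor:quad} gives (a).
\end{proof}

Condition (c) involves neither the penalty parameter nor infeasible points. It is a constrained analogue of Glaeser's inequality $|g'|^2\le Cg$ for nonnegative smooth functions \cite{Glaeser}, whose standard proof we adapted in the step (b)$\Rightarrow$(c).

We can now remove neighbourhoods from the localization principle.

\begin{theorem}[pointwise localization principle]\label{thm:jets}
Let $n\ge2$ be an integer, let $(\mathcal P)$ be of class $C^{n-1,1}$, and let $\lambda\in Y^*$. Denote by $f_{x_*}(h)$ and $G_{x_*}(h)$ the Taylor polynomials of degree $n-1$ of $f(x_*+h)$ and $G(x_*+h)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $(\mathcal P)$ is well-posed of order $n/2$;
\item[(ii)] $\lambda\in\Lambda_0$ is regular and $f$ grows with order $n$ on $\Omega$.
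\end{enumerate}
Then $\lambda\in\mathcal A$ if and only if there are $c,M>0$ such that
\begin{equation}\label{eq:jet}
 f_{x_*}(h)+\Phi(G_{x_*}(h),\lambda,c)\ge f_*-M\|h\|^n\qquad\forall x_*\in S,\ \forall h\in X .
\end{equation}
\end{theorem}

\begin{proof}
From $\|p\|^2\le2\|p+\eta\|^2+2\|\eta\|^2$ we get
\begin{equation}\label{eq:shift}
 \Phi(y+\eta,\lambda,2c)\ge\Phi(y,\lambda,c)-\|\lambda\|\|\eta\|-c\|\eta\|^2\qquad\forall y,\eta\in Y .
\end{equation}
For $\|h\|<r_0$ the Taylor remainders of $f$ and $G$ have norm at most $\ell\|h\|^n$.

Suppose that $\AL(\cdot,\lambda,c)\ge f_*$ on $Q$. By \eqref{eq:shift}, inequality \eqref{eq:jet} holds for $\|h\|<r_0$, with $2c$ in place of $c$ and with $M$ independent of $x_*$. For $\|h\|\ge r_0$ its left-hand side is at least $f_*-\ell\sum_{j=1}^{n-1}\|h\|^j-\|\lambda\|^2/c$, so it suffices to increase $M$.

Conversely, \eqref{eq:jet} and \eqref{eq:shift} give $M'$ such that $\AL(x,\lambda,2c)\ge f_*-M'\|x-x_*\|^n$ for all $x_*\in S$ and $x\in B(x_*,r_0)$. Hence $\AL(x,\lambda,2c)\ge f_*-M'd_S(x)^n$ on $S_{r_0}$. In case (i) apply Corollary~\ref{cor:quad}. In case (ii) apply Theorem~\ref{thm:regular} with $\theta(t)=\gamma t^n$.
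\end{proof}

\begin{corollary}\label{cor:kkt}
If $(\mathcal P)$ is well-posed of order $1$, then $\mathcal A=\Lambda_0$. If $f$ grows with order $2$ on $\Omega$, then every regular $\lambda\in\Lambda_0$ belongs to $\mathcal A$.
\end{corollary}

\begin{proof}
For $\lambda\in K^*$ we have $\Phi(y,\lambda,c)\ge\langle\lambda,y\rangle$. Hence for $n=2$ and $\lambda\in\Lambda_0$ the left-hand side of \eqref{eq:jet} is at least $L(x_*)+L'(x_*)h=f_*$.
\end{proof}

For $C^2$ nonlinear programs with an isolated solution and a unique multiplier, the local form of the second assertion is a classical consequence of second-order conditions \cite{BonnansShapiro,Rockafellar}. Here the cone and the solution set are arbitrary, and second derivatives need not exist.

For growth of order four, Theorem~\ref{thm:jets} uses third derivatives. We show next that they can be eliminated for equality and inequality constraints. Let $Y=Y_0\times\R^m$ with $\|(y_0,y)\|^2=\|y_0\|^2+|y|^2$, and let
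\[
 K=\{0\}\times(-\infty,0]^m,\qquad G=(H,g_1,\dots,g_m),\qquad I(x)=\{i\mid g_i(x)=0\}.
\]
We use the following uniform version of the linear independence constraint qualification.
\begin{itemize}
\item[(LI)] There is $\kappa_0>0$ such that, for every $x_*\in S$, we have $g_i(x_*)\le-1/\kappa_0$ for $i\notin I(x_*)$, and each $y\in Y$ can be written as $y=G'(x_*)w+\eta$, where $\|w\|\le\kappa_0\|y\|$, $\eta\in\{0\}\times\R^m$, and $\eta_i=0$ for $i\in I(x_*)$.
\end{itemize}
For compact $S$ this holds if the derivative of $(H,(g_i)_{i\in I(x_*)})$ is surjective at every $x_*\in S$ and $I(\cdot)$ is locally constant on $S$. The latter is true if $S$ is finite, if $m=0$, or if a common multiplier is strictly complementary.

\begin{theorem}\label{thm:second}
Let $(\mathcal P)$ be of class $C^{3,1}$, let {\rm(LI)} hold, and let $f$ grow with order $4$ on $\Omega$. Then $\lambda\in\mathcal A$ if and only if $\lambda\in\Lambda_0$ and there is $c>0$ such that
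\begin{equation}\label{eq:so}
 L''(x_*)[u,u]+c\dist\big(G'(x_*)u,\ T(x_*)\big)^2\ge0\qquad\forall x_*\in S,\ \forall u\in X,
\end{equation}
where $T(x_*)=\{(0,y)\in Y\mid y_i\le0\text{ for }i\in I(x_*),\ y_i=0\text{ if }\lambda_i>0\}$.
\end{theorem}

\begin{proof}
\textbf{Necessity.} Let $\AL(\cdot,\lambda,c)\ge f_*$ on $Q$. We know that $\lambda\in\Lambda_0$. For $e\in T(x_*)$ and small $t>0$, the point $k=G(x_*)+te$ belongs to $K$, and $\langle\lambda,k\rangle=0$. By \eqref{eq:rep},
\[
 f_*\le\AL(x_*+tu,\lambda,c)\le f_*+\frac{t^2}2\Big(L''(x_*)[u,u]+c\|G'(x_*)u-e\|^2\Big)+o(t^2),
\]
which gives \eqref{eq:so}.

\textbf{Sufficiency.} The decomposition in (LI) yields \eqref{eq:srcq} with $u=w$, $\tau=\kappa_0\|\eta\|$, $e=\tau G(x_*)-\eta$, and with a constant independent of $x_*$. So $\lambda$ is regular, and it remains to verify condition (c) of Theorem~\ref{thm:regular}.

By \eqref{eq:grad} it is enough to consider $z\in\Omega$ with $d_S(z)$ positive and small. Choose $x_*\in S$ with $\delta:=\|z-x_*\|\le2d_S(z)$. Below, derivatives without an argument are taken at $x_*$, and all constants and smallness requirements are independent of $z$ and $x_*$. Put
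\[
 \Delta=f(z)-f_*,\qquad e=G(z)-G(x_*),\qquad s=-\langle\lambda,G(z)\rangle=-\langle\lambda,e\rangle\ge0 .
\]
Then $\delta^4=O(\Delta)$ by the growth assumption, and $s=O(\delta)$.

\emph{Step 1: an almost feasible parabola.} Since $G'(z-x_*)-e=O(\delta^2)$, (LI) gives $G'(z-x_*)-e=G'w+\eta$ with $w,\eta=O(\delta^2)$. Here $G'(z-x_*)$ means the operator $G'$ applied to $z-x_*$. Put $v=z-x_*-w$, so that $v=O(\delta)$ and $G'v=e+\eta$. The curve $z(t)=x_*+tv+t^2w$ passes through $z(1)=z$. For $t\in[0,2]$,
\begin{align*}
 G(z(t))&=G(x_*)+t(e+\eta)+t^2b+O(\delta^3),\\
 L(z(t))&=f_*+t^2a_2+t^3a_3+O(\delta^4),
\end{align*}
where $b=G'w+\frac12G''[v,v]$, $a_2=\frac12L''[v,v]$ and $a_3=L''[v,w]+\frac16L'''[v,v,v]$. Setting $t=1$ gives $b=-\eta+O(\delta^3)$ and
\begin{equation}\label{eq:t1}
 \Delta=s+a_2+a_3+O(\delta^4).
\end{equation}

\emph{Step 2: elimination of the cubic term.} We have $G(z(2))=k+O(\delta^3)$ with $k=G(x_*)+2e-2\eta$. The $Y_0$-component of $k$ is zero. Its components with $i\in I(x_*)$ equal $2g_i(z)\le0$, and the others are at most $-1/\kappa_0+O(\delta)$. Thus $k\in K$ for small $\delta$, and $\langle\lambda,k\rangle=-2s$.

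By regularity there is $\hat z\in\Omega$ with $\|\hat z-z(2)\|=O(\delta^3)$ and $\langle\lambda,G(\hat z)\rangle\ge-2s$. By \eqref{eq:grad}, $L(\hat z)=L(z(2))+O(\delta^4)$. Therefore
\[
 0\le f(\hat z)-f_*\le2s+4a_2+8a_3+O(\delta^4).
\]
Combining this with \eqref{eq:t1} gives $\Delta\ge\frac34s+\frac12a_2-O(\delta^4)$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:a2}
 s+a_2\le C_1\Delta .
\end{equation}

\emph{Step 3: the gradient estimate.} Replacing by zero those components of $G'v=e+\eta$ for which $\lambda_i>0$ produces a point of $T(x_*)$. These components equal $g_i(z)$, and $|g_i(z)|\le s/\lambda_i$. So $c\dist(G'v,T(x_*))^2=O(s^2)$, which is at most $s$ for small $\delta$. Applying \eqref{eq:so} to $u=v+\xi$, we obtain
\[
 0\le2(s+a_2)+2L''[v,\xi]+A\|\xi\|^2\qquad\forall\xi\in X,
\]
where $A=\ell+2c\ell^2$. Minimizing over $\xi$ and using \eqref{eq:a2} gives $\|L''[v,\cdot]\|^2\le2AC_1\Delta$. Finally, $L'(z)=L''[v,\cdot]+O(\delta^2)$, so $\|L'(z)\|^2=O(\Delta)$. This is condition (c).
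\end{proof}

\begin{remark}
Condition \eqref{eq:so} is a non-strict inequality; for instance, it holds if $L''$ vanishes on $S$. It involves no radius, although $S$ may be noncompact. The idea of Step~2, that nonnegativity controls the cubic term by the quadratic and quartic ones, is familiar from the work of Fefferman and Phong \cite{FeffermanPhong}.
\end{remark}

For analytic problems of Fredholm type, growth of some finite order is automatic, so Theorem~\ref{thm:jets}(ii) applies for some $n$. The proof is the Lyapunov--Schmidt reduction used by Simon \cite{Simon}. It relies on the \L ojasiewicz inequality \cite{Lojasiewicz}: if $g$ is real analytic near $0\in\R^N$ and $g(0)=0$, then $|g(v)|\ge a\dist(v,g^{-1}(0))^q$ near $0$ for some $a>0$ and $q\ge2$.

\begin{proposition}
Let $X$ be a Hilbert space, $K=\{0\}$, $S$ be compact, $f$ and $G$ be real analytic near $S$, and $\lambda\in\Lambda_0$. Suppose that for every $x_*\in S$ the operator $G'(x_*)$ is surjective and $L''(x_*)$ is coercive on a closed subspace of finite codimension in $\ker G'(x_*)$. Then $\lambda$ is regular and $f$ grows with some finite order on $\Omega$.
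\end{proposition}

\begin{proof}
Regularity follows from Proposition~\ref{prp:srcq}. Fix $x_*\in S$ and write $\ker G'(x_*)=V\oplus W$, where $\dim V<\infty$ and $L''(x_*)$ is coercive on the closed subspace $W$. By the analytic implicit function theorem, $\Omega$ has an analytic parametrization $\Psi(v,w)$ near $x_*=\Psi(0)$ whose derivative at $0$ is the inclusion map. The function $g=f\circ\Psi-f_*=L\circ\Psi-f_*$ is nonnegative, and $g''(0)$ is the restriction of $L''(x_*)$.

Hence the equation $\partial_wg(v,w)=0$ has an analytic solution $w(v)$ with $w(0)=0$. Put $g_0(v)=g(v,w(v))$. By strong convexity in $w$ and the \L ojasiewicz inequality, near the origin we have
\[
 g(v,w)\ge g_0(v)+a\|w-w(v)\|^2\ge a\|v-\bar v\|^q+a\|w-w(v)\|^2,
\]
where $\bar v$ is a zero of $g_0$ nearest to $v$. Since $\Psi(\bar v,w(\bar v))\in S$, and $\Psi$ and $w(\cdot)$ are locally Lipschitz, $d_S(\Psi(v,w))^q=O(g(v,w))$. A finite covering of $S$ completes the proof.
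\end{proof}

We finish with sharpness. The orders $2$ in Corollary~\ref{cor:kkt} and $4$ in Theorem~\ref{thm:second} are optimal in a strong sense: whenever the growth condition fails, the corresponding test can be defeated without changing the objective function on the feasible set.

\begin{proposition}
Let $X$ be a Hilbert space, $K=\{0\}$, $Y\ne\{0\}$, $S=\{x_*\}$, and let $G'(x_*)$ be surjective. Let $j\in\{1,2\}$, and suppose that $f$ does not grow with order $2j$ on $\Omega$. Then there is a function $\tilde f$ such that $\tilde f=f$ on $\Omega$, $\tilde f(x)-f(x)=O(\|x-x_*\|^{j+1})$, the problem with objective $\tilde f$ satisfies {\rm(H)}, and at least one of the two problems has no global saddle point. For $j=2$ the new problem is as smooth as the original one.
\end{proposition}

\begin{proof}
Take $\mu\in Y^*\setminus\{0\}$ and a smooth radial cut-off function $\zeta$ that equals $1$ near $x_*$ and vanishes outside $B(x_*,r_0/2)$. Put
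\[
 \tilde f(x)=f(x)+\zeta(x)\|x-x_*\|^j\langle\mu,G(x)\rangle .
\]
Since $G(x_*)=0$, the added term is $O(\|x-x_*\|^{j+1})$ and has a Lipschitz derivative, also for $j=1$. It is bounded, and its absolute value is at most $C\varphi$. So if $\omega$ is a modulus of $(\mathcal P)$, then $\omega/(1+C)$ is a modulus of the new problem, and (H) is preserved.

Suppose that both problems have global saddle points. Their multipliers solve $f'(x_*)+G'(x_*)^*\lambda=0$, so they coincide, and they are regular by Proposition~\ref{prp:srcq}. At $z\in\Omega$ near $x_*$, the derivatives of the two Lagrangians differ by $\|z-x_*\|^jG'(z)^*\mu$, and $G'(x_*)^*\mu\ne0$. Theorem~\ref{thm:regular}(c), applied to both problems, gives $\|z-x_*\|^{2j}=O(f(z)-f_*)$. This is a contradiction.
\end{proof}

For example, consider the objective functions $a^4+ya^2$ and $a^6+ya^2$ on $\R^2$ with the constraint $y=0$. Both satisfy \eqref{eq:so} with $\lambda=0$, but only the first admits a global saddle point.

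The last two examples show that the derivatives of order $n-1$ in Theorem~\ref{thm:jets} cannot be omitted, in case (i) for even $n\ge4$ and in case (ii) for even $n\ge8$. In particular, the saving of one derivative in Theorem~\ref{thm:second} does not extend to these higher orders.

\begin{example}
Let $q\ge2$ be an integer, $X=Y=\mathbb C\times\R$, $Q=\{(x,t)\mid|x|\le1/2,\ |t|\le1\}$ and
\[
 K=\{(y,t)\mid|y|\le t\},\quad G(x,t)=(x^q,t),\quad f_j(x,t)=t+j(\re x)^{2q-1},\quad j=0,1 .
\]
On $Q$ we have $|f_j-t|\le|x|^q/2$ and $|x|^q-t\le\sqrt2\,\varphi$. Hence $S=\{0\}$ and $|x|^q+|t|=O(\rho)$, so both problems are well-posed of order $q$. Their data agree at $0$ up to order $2q-2$.

For $j=0$ and $\lambda=(0,-1)$ we have $\AL\ge L=0$, so $\lambda\in\mathcal A$. For $j=1$ and any $\lambda=(\mu,\mu_0)$, taking $k=0$ in \eqref{eq:rep} gives
\[
 \AL((x,0),\lambda,c)\le(\re x)^{2q-1}+\re(\bar\mu x^q)+\tfrac c2|x|^{2q}.
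\]
If $\mu\ne0$, the right-hand side is negative when $x^q$ is a small negative multiple of $\mu$. If $\mu=0$, it is negative for small real $x<0$. Thus $\mathcal A=\emptyset$. Robinson's constraint qualification holds here, because $G'(0)(0,1)\in\operatorname{int}K$. So the case $q=2$ also shows that it cannot replace regularity in Corollary~\ref{cor:kkt}.
\end{example}

\begin{example}
Let $n\ge8$ be even, let $Q$ be the closed ball of radius $1/2$ about the origin in $\R^3$, and let $G(a,b,y)=y$, $K=\{0\}$. With $P=a^2-b^3$, put
\[
 f_j(a,b,y)=P^2+(a^2+b^2)^{n/2}+j\,b^{n-1}+y\,a\,b^{n/2-2},\qquad j=0,1 .
\]
For $b<0$ we have $P^2/2\ge b^6/2\ge|b|^{n-1}$, and so on $\Omega$
\[
 f_1\ge\tfrac12P^2+(a^2+b^2)^{n/2}+\max\{b,0\}^{n-1}.
\]
For both problems $S=\{0\}$, the growth on $\Omega$ has order $n$, (H) holds by compactness, and the only multiplier $\lambda=0$ is regular. The data agree at $0$ up to order $n-2$.

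Since $a^2b^{n-4}=Pb^{n-4}+b^{n-1}\le\frac12P^2+\frac12b^{2n-8}+b^{n-1}\le f_1(a,b,0)$, we have $f_1+\frac12y^2\ge0$ on $Q$. So for $j=1$ a global saddle point exists. For $j=0$, along the curve $(t^3,t^2,0)$ we have $f_0=O(t^{2n})$ and $(\partial_yf_0)^2=t^{2n-2}$. By Theorem~\ref{thm:regular} there is no global saddle point.
\end{example}

\end{document}
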